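# BIAS AND VARIANCE OF KERNEL PREDICTORS OF A LOCATION-DEPENDENT MARK: HOW CONVEXITY SHORTENS THE PROOF

Claude

*Autonomous unpublished manuscript*

Mrkvička, Goreaud and Chadœuf gave the asymptotic bias and variance of three kernel predictors for a stationary Poisson process with independent, location-dependent marks. We derive all three pairs of formulas from one identity, at an interior point and under the usual smoothness and second moment conditions. We obtain them (a) in their original sense, as the centre and variance of a Gaussian limit, and (b) for bounded non-negative kernels, as expansions of the actual mean and variance, the mean carrying an additional term $O(1/(nh^2))$. In (b), the inequalities of Jensen and Cauchy–Schwarz remove the random denominator without any limit theorem. Second moments suffice for the Nadaraya–Watson estimator. For non-linear predictors, (b) assumes a growth and moment condition, and an example shows that some such condition is necessary.

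*Keywords:* Nadaraya–Watson estimator, marked Poisson process, plug-in predictor, moments of a ratio

*Classification:* 62M30, 62G05

## 1. INTRODUCTION

A forest inventory records where the trees stand and how tall they are, and the distribution of height changes across the stand. Such data form a point process with location-dependent marks. To predict the mean mark at a given place, one may (i) smooth the marks themselves, (ii) smooth the statistics of a local parametric model and insert them in the formula for its mean, or (iii) insert them in the uniformly minimum variance unbiased (UMVU) estimator of that model. Mrkvička, Goreaud and Chadœuf compared these strategies for a stationary Poisson process. Their main result ([7, Lemmas 2.1–2.3]) says that, with $n$ points and bandwidth $h$, each predictor has a bias of order $h^2$ and a variance of order $1/(nh^2)$, with explicit constants. A comparison of integrated mean squared errors follows.

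The obstacle is that a kernel average has a random denominator. The proof in [7] computes the joint covariance matrix of numerator and denominator, applies the central limit theorem and the delta method for fixed $h$, and then lets $h\to0$. It is well known that centring the numerator shortens such calculations (see [2], or [1, Section 2.3.1]). Both arguments describe a Gaussian limit. Neither gives the actual mean and variance, of which a mean squared error is made.

Actual moments of the ratio were studied by Collomb [3] and by Doukhan and Lang [5], whose work is the closest to ours. They bound the ratio by the largest mark, and then use interpolation and a maximal inequality. This costs a power of $n$, which must be offset by higher moments of the marks and conditions on the bandwidth. The limit of the second moment is then deduced from a central limit theorem by uniform integrability ([5, Proposition 5 and Corollary 1]).

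For independent marks all these steps can be omitted. The error $D$ of the kernel average satisfies $D=T+UD$, where $T$ and $U$ are centred sample means and $U$ depends on the positions only. For a non-negative kernel, convexity bounds the second moment of $D$ given the positions. The Cauchy–Schwarz inequality then shows that $UD$ is negligible in mean square.

The ingredients are known. The identity is used for bounded integrands in particle filtering ([4]), and fourth moments are combined with the Cauchy–Schwarz inequality for bounded variables in [6]. Jensen's inequality for regression weights appears in [9], and Taylor expansion of moments under a growth condition is classical ([8]). For the Gaussian statement alone we use the standard centring argument and claim no improvement on it. The simplification we offer is Lemma 2.2, which carries that argument over to the actual moments when the marks have only second moments.

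Section 2 proves the result for the three predictors at once. Section 3 treats log-normal marks and shows why the two readings of the formulas must be distinguished.

## 2. GENERAL CASE

### 2.1. Statistical framework

A stationary Poisson process is observed in a window $W\subset\mathbb R^2$. As is implicit in [7], the area of $W$ is 1 and we condition on the number $n$ of points. The pairs $(x_i,l_i)$ are then i.i.d., $x_i$ is uniform on $W$, and given $x_i=y$ the mark is distributed as a variable $l(y)$. For a statistic $M$ with values in $\mathbb R^K$, let $\theta(y)$ be the mean and $C_y$ the covariance matrix of $M(l(y))$.

For a kernel $\omega$, with $\omega_h(y)=h^{-2}\omega(y/h)$, and a measurable function $G:\mathbb R^K\to\mathbb R$, put

$$\hat\theta=\frac{\sum_i\omega_h(x-x_i)M(l_i)}{\sum_i\omega_h(x-x_i)},\qquad m(x,h)=G(\hat\theta).$$

If the denominator vanishes, all points are given equal weights.

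The regularity conditions are largely tacit in [7]. We use the following.

- **(A1)** $\int\omega=1$, $\int y\,\omega(y)\,\mathrm dy=0$, $\int(1+|y|^2)|\omega(y)|\,\mathrm dy<\infty$ and $\int\omega^2<\infty$.
- **(A2)** The point $x$ is interior to $W$. The fields $\theta$ and $C$ are bounded on $W$, $\theta$ is twice differentiable at $x$ with array of second derivatives $B_x$, and $C$ is continuous at $x$.
- **(A3)** $G$ is continuously differentiable near $\theta(x)$.

One further condition serves only for the actual moments of non-linear predictors.

- **(B)** $G$ is twice continuously differentiable near $\theta(x)$, and there is a convex function $\Psi$ with $\Psi(t)\ge1+|t|+|G(t)|$ for all $t$ and $\sup_{y\in W}E[\Psi(M(l(y)))^8]<\infty$.

### 2.2. Problem description

The claim is that $m(x,h)$ has asymptotic bias $\frac{h^2}{2}b(x)$ and asymptotic variance $s(x)/(nh^2)$, where

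$$b(x)=G'(\theta(x))^t\int\omega(y)\,y^tB_xy\,\mathrm dy,\qquad s(x)=G'(\theta(x))^tC_xG'(\theta(x))\int\omega^2 .$$

Let $g(\theta)$ and $v(\theta)$ be the mean and variance of the mark in the local model. The three lemmas of [7] are the following cases.

- The Nadaraya–Watson estimator $m_1$ has $M(l)=l$ and $G(t)=t$. Here $B_x$ becomes the Hessian $A_x$ of the mean mark $g(\theta(x))$, and $C_x$ becomes $v(\theta(x))$.
- The plug-in predictor $m_2$ has $G=g$.
- The predictor $m_3$ has $G=e$, the fixed function which defines the UMVU estimator in [7, Lemma 2.3].

### 2.3. Asymptotic behaviour of $m(x,h)$

**Two integrals.** Let $W_h=\{y:x-hy\in W\}$ and $q=\int_{W_h}\omega$. Since $x$ is interior, the indicator of $W_h$ tends to 1 pointwise as $h\to0$, and so $q\to1$. For small $h$ define

$$w_i=\omega_h(x-x_i)/q,\qquad \theta_h=E[w_1M(l_1)],\qquad \xi_i=w_i(M(l_i)-\theta_h).$$

Then $Ew_i=1$ and $E\xi_i=0$.

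**Lemma 2.1.** Under (A1) and (A2), as $h\to0$,

- $\theta_h-\theta(x)=\frac{h^2}{2}\int\omega(y)\,y^tB_xy\,\mathrm dy+o(h^2)$,
- $h^2\operatorname{var}(\xi_1)\to C_x\int\omega^2$.

*Proof.* Give $\theta$ the value $\theta(x)$ outside $W$ and put $r(z)=\theta(x-z)-\theta(x)+\theta'(x)z$. Near 0 we have $r(z)=\frac12z^tB_xz+o(|z|^2)$. As $\theta$ is bounded, it follows that $|r(z)|\le c|z|^2$ everywhere. A change of variables, together with $\int y\,\omega(y)\,\mathrm dy=0$, gives

$$q\,\frac{\theta_h-\theta(x)}{h^2}=\int\omega(y)\frac{r(hy)}{h^2}\,\mathrm dy,$$

$$q^2h^2\operatorname{var}(\xi_1)=\int_{W_h}\omega^2(y)\Big[C_{x-hy}+(\theta(x-hy)-\theta_h)(\theta(x-hy)-\theta_h)^t\Big]\mathrm dy .$$

Apply dominated convergence to the first integral and then to the second. □

**Removing the denominator.** Choose $\delta>0$ so that the closed ball of radius $2\delta$ about $\theta(x)$ lies in an open set where $G$ has the assumed smoothness. Choose $h_0\le1$ so that $q\ge1/2$ and $|\theta_h-\theta(x)|\le\delta$ for $h\le h_0$. From now on $h\le h_0$ and $N=nh^2\ge1$. The constants $c$, and those implied by $O(\cdot)$, depend on neither $n$ nor $h$. Write $\|Y\|_p=(E|Y|^p)^{1/p}$ and

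$$D=\hat\theta-\theta_h,\qquad T=\frac1n\sum_i\xi_i,\qquad U=\frac1n\sum_i(1-w_i).$$

Both $T$ and $U$ are means of centred i.i.d. terms with second moments $O(h^{-2})$, so

$$\|T\|_2+\|U\|_2=O(N^{-1/2}).\tag{1}$$

When $U\ne1$, the definition of $\hat\theta$ reads $(1-U)D=T$, that is,

$$D=T+UD.\tag{2}$$

If $\omega\ge0$, this also holds when $U=1$, because all the $w_i$ then vanish.

**Lemma 2.2.** Under (A1) and (A2), if $\omega$ is bounded and non-negative, then

$$\|UD\|_1=O(N^{-1}),\qquad \|UD\|_2=O(N^{-3/4}).$$

*Proof.* The vector $\hat\theta$ is a convex combination of the $M(l_i)$, with coefficients determined by the positions $X=(x_1,\dots,x_n)$. For every convex $\Phi\ge0$, Jensen's inequality therefore gives

$$E[\Phi(\hat\theta)\mid X]\le\sup_{y\in W}E\,\Phi(M(l(y))).\tag{3}$$

With $\Phi(t)=|t-\theta_h|^2$, this shows that $\|YD\|_2\le c\|Y\|_2$ for every function $Y$ of $X$. Taking $Y=U$ and using (2), we get

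$$\|D\|_2\le\|T\|_2+c\|U\|_2=O(N^{-1/2}).$$

Hence $\|UD\|_1\le\|U\|_2\|D\|_2=O(N^{-1})$.

For centred i.i.d. real variables $\eta_i$, expanding the fourth power gives

$$E\Big(\frac1n\sum_i\eta_i\Big)^4\le\frac{3(E\eta_1^2)^2}{n^2}+\frac{E\eta_1^4}{n^3}.\tag{4}$$

Since $Ew_1^2=O(h^{-2})$ and $Ew_1^4=O(h^{-6})$, we have $\|U\|_4=O(N^{-1/2})$. The Cauchy–Schwarz inequality and the choice $Y=U^2$ now yield

$$\|UD\|_2^2\le\|D\|_2\,\|U^2D\|_2\le c\,\|D\|_2\,\|U\|_4^2=O(N^{-3/2}).\qquad\square$$

**Point convergence.** Put $\mu_h=G(\theta_h)$ and $s_h=h^2\operatorname{var}(G'(\theta_h)^t\xi_1)$. Neither depends on $n$.

**Theorem 2.3.** Under (A1)–(A3), as $h\to0$,

- $\mu_h-G(\theta(x))=\frac{h^2}{2}b(x)+o(h^2)$,
- $s_h\to s(x)$.

These quantities describe the predictor in the following two senses.

(a) We have $m(x,h)=\mu_h+Z+R$, where $Z$ is a mean of $n$ centred i.i.d. variables, $\operatorname{var}(Z)=s_h/N$, and $\sqrt N R\to0$ in probability as $N\to\infty$. Here $h\le h_0$ may be fixed or vary with $n$. In particular, for fixed $h$, $\sqrt N(m(x,h)-\mu_h)\to\mathcal N(0,s_h)$ in distribution.

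(b) Suppose also that $\omega$ is bounded and non-negative, and that $G$ is affine or satisfies (B). Then, uniformly for $h\le h_0$ and $N\ge1$,

$$E\,m(x,h)=\mu_h+O(N^{-1}),\qquad \operatorname{var}(m(x,h))=\frac{s_h}{N}+O(N^{-5/4}).$$

*Proof.* The first two assertions follow from Lemma 2.1 and (A3). Take $Z=G'(\theta_h)^tT$. Whenever (2) holds, the remainder is

$$R=G'(\theta_h)^tUD+\rho,\qquad\text{where}\quad\rho=G(\theta_h+D)-G(\theta_h)-G'(\theta_h)^tD .$$

(a) By (1), $\sqrt N\,T$ is bounded in probability and $U\to0$ in probability. When $|U|\le1/2$, (2) gives $|D|\le2|T|$, so $\sqrt N D$ is bounded in probability. Since $G'$ is uniformly continuous on the chosen ball, $\rho=o(|D|)$ as $D\to0$, uniformly in $h$. Thus $\sqrt NR\to0$ in probability. For fixed $h$, the central limit theorem for i.i.d. real variables of finite variance applies to $Z$.

(b) It suffices to show that

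$$\|R\|_1=O(N^{-1}),\qquad\|R\|_2=O(N^{-3/4}),\tag{5}$$

because $EZ=0$ and $|\operatorname{var}(Z+R)-\operatorname{var}(Z)|\le2\|Z\|_2\|R\|_2+\|R\|_2^2$. If $G$ is affine, then $\rho=0$ and (5) follows from Lemma 2.2.

Under (B), it remains to bound $\rho$. Now $E|\xi_1|^4=O(h^{-6})$, so (4), applied to each coordinate, gives $\|T\|_4=O(N^{-1/2})$. Use (2), and (3) with $\Phi(t)=|t-\theta_h|^4$ and with $\Phi=\Psi^8$, to obtain

$$\|D\|_4\le\|T\|_4+c\|U\|_4=O(N^{-1/2}),\qquad\|\Psi(\hat\theta)\|_8\le c.$$

We also have $|\rho|\le c\min(1,|D|^2)\,\Psi(\hat\theta)$, by Taylor's formula if $|D|\le\delta$ and by the lower bound on $\Psi$ otherwise. Since $\min(1,|D|^2)\le|D|^{3/2}$, Hölder's inequality gives

$$\|\rho\|_1\le c\|D\|_4^2\,\|\Psi(\hat\theta)\|_2=O(N^{-1}),\qquad\|\rho\|_2\le c\|D\|_4^{3/2}\|\Psi(\hat\theta)\|_8=O(N^{-3/4}).\qquad\square$$

Letting first $n\to\infty$ and then $h\to0$ in part (a) gives Lemmas 2.1–2.3 of [7] in the sense in which they are proved there. This requires neither (B) nor positivity of the kernel.

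Part (b) gives the same formulas for the actual moments. Its additional term $O(N^{-1})$ is $o(h^2)$ whenever $nh^4\to\infty$, which covers both that order of limits and the optimal bandwidth below. The Epanechnikov and Gaussian kernels used in [7] satisfy all our conditions on $\omega$.

**Global comparison.** For a region $V\subset W$, let $\beta=\int_Vb(x)^2\,\mathrm dx$ and $\tau=\int_Vs(x)\,\mathrm dx$. The criterion of [7] is the integral of the leading terms,

$$\mathrm{IMSE}(h)=\frac{\beta h^4}{4}+\frac{\tau}{nh^2}.$$

Suppose that $0<\beta,\tau<\infty$. Split the last term into two halves and apply the inequality of arithmetic and geometric means. The minimum is attained at $h^6=2\tau/(\beta n)$ and equals

$$3\cdot2^{-4/3}\,\beta^{1/3}\tau^{2/3}n^{-2/3}.$$

This is the value in [7], since $3\cdot2^{-4/3}=2^{-4/3}+2^{-1/3}$. For two predictors, the ratio of the minima is $(\beta_2/\beta_1)^{1/3}(\tau_2/\tau_1)^{2/3}$ for every $n$.

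Away from the edge of the window, part (b) identifies this criterion with the actual error.

**Corollary 2.4.** Let $V$ be a compact subset of the interior of $W$. Suppose that $\theta$ is twice continuously differentiable near $V$ and that the assumptions of Theorem 2.3(b) hold at each $x\in V$. As $h\to0$ and $N\to\infty$,

$$\int_VE\big[(m(x,h)-G(\theta(x)))^2\big]\,\mathrm dx=\mathrm{IMSE}(h)+o(h^4+N^{-1}).$$

*Proof.* The set $V$ is at a positive distance from the complement of $W$. The first two derivatives of $\theta$ are bounded near $V$, and those of $G$ are bounded near the compact set $\theta(V)$. Hence $\delta$, $h_0$ and all the constants above, including the one in $|r(z)|\le c|z|^2$, can be chosen independently of $x\in V$. By part (b), the integrand is

$$(\mu_h-G(\theta(x)))^2+s_h/N+O(h^2N^{-1}+N^{-5/4}).$$

The functions $h^{-2}(\mu_h-G(\theta(x)))$ and $s_h$ are uniformly bounded and converge pointwise to $b(x)/2$ and $s(x)$. Dominated convergence completes the proof. □

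## 3. EXAMPLES WITH LOG-NORMAL MARKS

In this section $M(l)=\log l$, and $\omega$ is a bounded non-negative kernel satisfying (A1).

**Known variance.** Let $\log l(y)$ be normal with mean $\theta(y)$ and known variance $\sigma^2>0$, with $\theta$ as in (A2). Then $g(t)=\exp(t+\sigma^2/2)$ satisfies (B) with $\Psi(t)=1+|t|+g(t)$. Theorem 2.3(b) applies to both $m_1$ and $m_2$. Since $g'=g$ and $v=g^2(\exp(\sigma^2)-1)$, it gives

$$\frac{\operatorname{var}(m_2(x,h))}{\operatorname{var}(m_1(x,h))}\to\frac{\sigma^2}{\exp(\sigma^2)-1}\qquad(h\to0,\ N\to\infty).$$

This is the limiting efficiency found for the UMVU estimator of an i.i.d. sample in [7, Section 3].

The example also shows that the term $O(N^{-1})$ in the mean cannot be dropped. If $\theta\equiv0$, then $\hat\theta$ is centred normal given $X$, and

$$E\,m_2=g(0)\,E\exp\big(\tfrac12\operatorname{var}(\hat\theta\mid X)\big)\ge g(0)\big(1+\tfrac12\operatorname{var}(\hat\theta)\big).$$

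Here $\mu_h=g(0)$, while $\operatorname{var}(\hat\theta)\sim\sigma^2N^{-1}\int\omega^2$.

**Variance depending on the parameter.** Let the local model be $\log l\sim\mathcal N(\theta,1+2\theta^4)$, so that $g(t)=\exp(t+\frac12+t^4)$, and take $\theta\equiv0$. This model belongs to the framework of [7], and Theorem 2.3(a) applies. Given $X$, however, $\hat\theta$ is normal with positive variance, so $E\,m_2(x,h)=\infty$ for all $n$ and $h$. Without a growth condition, Lemma 2.2 of [7] therefore cannot be read as a statement about actual moments.

## 4. CONCLUSIONS

The three lemmas of [7] reduce to the identity (2) and the two integrals of Lemma 2.1. The covariance between numerator and denominator is never computed.

For a bounded non-negative kernel, the actual mean and variance of the Nadaraya–Watson estimator require only Lemma 2.2 in addition. Compared with the route through [5], this dispenses with the maximal inequality, the central limit theorem, uniform integrability and moments of the marks beyond the second. Non-linear predictors follow under (B) by one Taylor estimate.

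The gain comes from the structure of the model: the weights depend on the positions only, and the moments of a mark remain bounded when all positions are given. The method of [5] also covers dependent data and more general weights, for which we make no claim.
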